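# On the Equilibria of Semi-Gradient Q-Learning: A Mean Field Phase Diagram

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy semi-gradient Q-learning with a mean-field two-layer network is known to converge to a unique equilibrium under strong regularization. We ask how many equilibria it has otherwise, and which of them attract. We answer both questions on every finite MDP for tanh networks with standardized one-hot inputs, large output scale and generic noise level. The equilibria correspond to the roots of one scalar equation. Although the dynamics are not a gradient flow, the slope at a root decides stability. Under sparse rewards, an accurate equilibrium coexists with a collapsed one that attracts the Gaussian initialization. For general state spaces and inputs, we give a test for multiple equilibria. With whitened inputs and $k$ one-hot actions, it shows that uniqueness fails for some reward in every MDP once $\gamma>2/(1+\sqrt k)$.

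## 1 Introduction

Entropy-regularized regression with a mean-field network has exactly one equilibrium, because its objective is strictly convex in the parameter law. Tabular Q-learning with a ridge penalty also has exactly one, because the Bellman operator contracts in the sup norm. Mean-field Q-learning combines the two, and neither argument covers the combination.

Settai, Kozuno and Ito (2026) study this combination through the map that sends a target law to the minimizer of the frozen-target objective. They call its fixed points self-consistent equilibria. When a log-Sobolev relaxation rate exceeds the sensitivity of the target, they prove uniqueness and exponential convergence. For a network with output scale $C$, their explicit sufficient condition needs weight decay $\lambda$ of order $C^2$. Their error bounds, however, apply to any equilibrium and become useful as the regularization decreases. This raises the question of what the set of equilibria looks like beyond their condition.

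We first take a finite MDP, one-hot inputs, noise level $\tau$ and weight decay $\lambda=C\ell$ with $C$ large. Let $Q_\kappa$ be the fixed point of *tabular* soft Q-learning with ridge penalty $\kappa$. The equilibria of the network correspond one-to-one to the roots of

$$
\Gamma(\kappa):=\kappa^2\|Q_\kappa\|^2+\tau\kappa=\ell^2
$$

(Theorem 1). The network acts as a table that selects its own penalty, and several selections can be self-consistent.

Our main result determines the stability of all these equilibria. The one at $\kappa$ is locally exponentially stable if $\Gamma'(\kappa)>0$ and unstable if $\Gamma'(\kappa)<0$ (Theorem 2). For non-gradient dynamics, such a slope normally determines only the sign of a Jacobian determinant and leaves oscillatory instabilities open. We rule these out for all transition kernels, discount factors and fully supported sampling distributions.

Multiplicity is not confined to specially built MDPs. In goal-reaching tasks with uniform sampling, a nearly exact equilibrium and a nearly zero one are both stable over a range of weight decays whose endpoints differ by a factor of order $\sqrt{|\mathcal S|}$, at fixed distance to the goal. Training from the Gaussian prior ends at the nearly zero one (Corollary 1). The number of stable equilibria can be arbitrarily large (Corollary 2).

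Finally, we allow continuous states and arbitrary inputs. There are at least three equilibria in a window of weight decays whenever bootstrapping amplifies the neurons best correlated with the reward (Theorem 3). This yields a sharp discount threshold for uniqueness (Theorem 4).

**Table 1: Results on equilibria and their stability.**

| | Mean-field dynamics | Off-policy control | Global convergence | All coexisting equilibria classified |
|---|:-:|:-:|:-:|:-:|
| Lim and Lee (2025) | – | ✓ | ✓ | – |
| Wang and Chizat (2026) | ✓ | – | – | – |
| Settai et al. (2026) | ✓ | ✓ | ✓ | – |
| This paper | ✓ | ✓ | – | ✓ |

*Notes.* Each row has its own hypotheses. The global results assume conditions that force uniqueness.

**Additional related work.** Linear Q-learning can have several fixed points for suitably chosen features (de Farias and Van Roy, 2000; Lim and Lee, 2025; Mehta and Meyn, 2026). Johns et al. (2010) relate uniqueness for $\ell_1$-regularized TD to a P-matrix condition. Our architecture is instead fixed and can represent the exact solution. The sufficiency part of Theorem 4 is a standard monotonicity argument, whose linear counterpart is the condition of Kolter (2011).

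Wang and Chizat (2026) and Seo et al. (2026) prove local stability of mean-field Langevin dynamics from a gradient or monotone structure. Off-policy Q-learning generally has neither. Lyle et al. (2022) observe feature collapse under sparse rewards and analyze the case of zero reward.

In supervised learning, Li and Sompolinsky (2021) reduce a linear network to a kernel method with a self-consistent scale, and Ziyin and Ueda (2022) study its phase transitions in the weight decay. Our scalar reduction follows the same idea.

## 2 Problem Setting

### 2.1 Notation

We write $D_{\rm KL}$, $I$ and $\mathcal H$ for relative entropy, relative Fisher information and differential entropy. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm. Constants $K$ may change from line to line.

### 2.2 Reinforcement Learning Setup

The state space $\mathcal S$ is compact, there are $k\ge1$ actions, and $\mathcal X=\mathcal S\times\mathcal A$. The transition kernel is $P$ and the discount is $\gamma\in(0,1)$. Pairs are sampled from a fixed law $d$, with $L^2(d)$ inner product $\langle\cdot,\cdot\rangle_d$. The reward $r$ takes values in $[0,1]$ and is not zero $d$-almost everywhere. For $\beta>0$, set

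$$
\mathcal S_\beta Q(s)=\beta\log\sum_a e^{Q(s,a)/\beta},\qquad \mathcal T_\beta Q=r+\gamma P\mathcal S_\beta Q .
$$

Let $\mathcal S_0Q=\max_aQ(\cdot,a)$, and let $Q^\star$ be the fixed point of $\mathcal T_\beta$. The case $k=1$ is policy evaluation.

### 2.3 Two-Layer Neural Networks and Mean-Field Formulation

Inputs are given by a continuous encoding $e:\mathcal X\to\mathbb R^{p-2}$, and $\bar e=(e,1)$. We use the neuron from the experiments of Settai et al. (2026),

$$
C\tanh(c)\tanh(w^\top e(x)+b),\qquad \theta=(c,w,b)\in\mathbb R^p .
$$

In the coordinates $\xi=\sqrt C\,\theta=(\alpha,z)\in\mathbb R\times\mathbb R^{p-1}$ it reads

$$
\phi_\xi(x)=\sigma_C(\alpha)\,\sigma_C(z^\top\bar e(x)),\qquad \sigma_C(y)=\sqrt C\tanh(y/\sqrt C).
$$

A law $\nu$ of $\xi$ represents $Q_\nu=\int\phi_\xi\,d\nu$. We write $\Sigma(\nu)=\int\xi\xi^\top d\nu$.

### 2.4 Noisy Semi-Gradient Mean-Field Dynamics

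Let $\tau>0$ and $\lambda=C\ell>0$. After rescaling time by $C$, the dynamics of Settai et al. (2026) are

$$
d\xi_t=\Big(\nabla_\xi\langle\mathcal T_\beta Q_{\nu_t}-Q_{\nu_t},\phi_{\xi_t}\rangle_d-\ell\xi_t\Big)dt+\sqrt{2\tau}\,dW_t,\qquad \nu_t={\rm Law}(\xi_t).\tag{1}
$$

For fixed $C$ the drift is Lipschitz in the position and the law, so (1) is well posed. Its stationary laws are the self-consistent equilibria, characterized by

$$
\nu(d\xi)\propto\exp\big(\langle\mathcal T_\beta Q_\nu-Q_\nu,\phi_\xi\rangle_d/\tau\big)\,g(d\xi),\qquad g=\mathcal N(0,\tau I/\ell).\tag{2}
$$

## 3 Main Assumptions and Preliminary Results

The two assumptions below apply in Sections 4.1 and 4.2.

**Assumption 1 (Standardized one-hot inputs).** The set $\mathcal X$ has $n$ elements and $d>0$. The vectors $\bar e(x)\in\mathbb R^n$ satisfy $\bar e(x)^\top\bar e(x')=n\mathbf 1\{x=x'\}$.

This is the one-hot code, centered and multiplied by $\sqrt n$. Equip $\mathbb R^{\mathcal X}$ with $\langle f,f'\rangle=\frac1n\sum_xf(x)f'(x)$ and the norm $\|\cdot\|$. The map $z\mapsto z^\top\bar e(\cdot)$ is an isometry, and we identify $z$ with its image. Transposes refer to this inner product. Put

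$$
D={\rm diag}(n\,d(x)),\qquad \mathcal R(Q)=D(\mathcal T_\beta Q-Q).
$$

**Proposition 1 (The ridge path).** *For each $\kappa\ge0$, the equation $\mathcal R(Q)=\kappa Q$ has a unique solution $Q_\kappa$. It is nonzero, analytic in $\kappa$, and satisfies $0\le Q_\kappa\le Q^\star$. The function $h(\kappa)=\kappa\|Q_\kappa\|$ tends to $\|\mathcal R(0)\|$ as $\kappa\to\infty$. For each $\ell>0$, the following assumption holds for all but finitely many $\tau$.*

**Assumption 2 (Simple roots).** With $\Gamma(\kappa)=h(\kappa)^2+\tau\kappa$, we have $\Gamma'(\kappa)\ne0$ whenever $\Gamma(\kappa)=\ell^2$.

Denote the roots by $\kappa_1<\dots<\kappa_N$. Since $\Gamma(0)=0$ and $\Gamma(\infty)=\infty$, the number $N$ is odd, and $\Gamma'(\kappa_j)>0$ exactly for odd $j$.

We also use a known functional inequality.

**Proposition 2 (Cattiaux et al., 2010; see also Raginsky et al., 2017).** *Let $V\in C^2(\mathbb R^p)$ satisfy $|\nabla^2V|\le K$ and $\xi^\top\nabla V(\xi)\ge c|\xi|^2$ with $c>0$. Then $\pi\propto e^{-V}$ satisfies $I(\cdot\|\pi)\ge2\rho D_{\rm KL}(\cdot\|\pi)$, where $\rho>0$ depends only on $K,c,p$.*

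## 4 Main Results

### 4.1 Equilibria and Their Stability

For $u\in\mathbb R^{\mathcal X}$ and $1\le j\le N$, define

$$
U_u=\begin{pmatrix}0&u^\top\\u&0\end{pmatrix},\qquad u_j=\kappa_jQ_{\kappa_j},\qquad \Sigma_j=\tau(\ell I-U_{u_j})^{-1}.
$$

The matrix $\Sigma_j$ is positive definite because $\|u_j\|<\ell$.

**Theorem 1 (Classification of equilibria).** *Fix $\beta,\tau,\ell>0$ and suppose Assumptions 1 and 2 hold. For all sufficiently large $C$, there are exactly $N$ equilibria $\nu_1^C,\dots,\nu_N^C$. As $C\to\infty$,*

$$
Q_{\nu_j^C}\to Q_{\kappa_j},\qquad \Sigma(\nu_j^C)\to\Sigma_j .
$$

In particular, $\tau_c=\sup_\kappa\{-(h^2)'(\kappa)\}$ is a critical temperature. Above it, $N=1$ for every $\ell$. Below it, $N\ge3$ on an interval of $\ell$.

As $C\to\infty$, the neuron becomes the bilinear function $\alpha z$, and the second moments obey a closed equation. Writing $\Sigma=\begin{pmatrix}m&Q^\top\\Q&Z\end{pmatrix}$, it is

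$$
\dot\Sigma=\mathcal F(\Sigma):=(U_{\mathcal R(Q)}-\ell I)\Sigma+\Sigma(U_{\mathcal R(Q)}-\ell I)+2\tau I.\tag{3}
$$

This is not a lazy limit, since the tangent kernel $mI+Z$ changes at leading order. Each $\Sigma_j$ is a rest point of (3).

**Lemma 1 (The slope rule).** *If $\Gamma'(\kappa_j)>0$, all eigenvalues of the Jacobian $\mathcal F'(\Sigma_j)$ have negative real part. If $\Gamma'(\kappa_j)<0$, it has a positive real eigenvalue.*

The proof separates the characteristic equation into a term from the MDP and a term from the network. An eigenvalue requires the two to sum to one. On the imaginary axis, nonnegativity of rewards gives the first a real part above $1/2$, while the second has real part at least $1/2$.

The rule carries over to the tanh network at finite $C$.

**Theorem 2 (Stability of the equilibria).** *In the setting of Theorem 1, there are $\delta,c>0$ with the following properties.*

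1. *Let $j$ be odd and $B<\infty$. For all sufficiently large $C$, every solution of (1) with*
$$
|\Sigma(\nu_0)-\Sigma_j|\le\delta,\qquad \int|\xi|^8d\nu_0\le B,\qquad D_{\rm KL}(\nu_0\|\nu_j^C)<\infty
$$
*satisfies $D_{\rm KL}(\nu_t\|\nu_j^C)=O(e^{-ct})$.*
2. *Let $j$ be even. For all sufficiently large $C$, there are solutions with $D_{\rm KL}(\nu_0\|\nu_j^C)$ arbitrarily small and $|\Sigma(\nu_t)-\Sigma_j|\ge\delta$ at some time $t$.*

### 4.2 Accuracy and Collapse

Coexisting stable equilibria can differ as much as $Q^\star$ differs from zero.

**Corollary 1 (Bistability under sparse rewards).** *Suppose Assumption 1 holds with $d$ uniform. Let $\varepsilon\in(0,1)$ and $r_0=\|r+\gamma\beta\log k\|$, and assume*

$$
r_0<\ell<\varepsilon(1-\varepsilon)(1-\gamma)\frac{\|Q^\star\|^2}{\|Q^\star\|_\infty}.\tag{4}
$$

*For all sufficiently small $\tau$, and then all sufficiently large $C$, the equilibria $\nu_1^C$ and $\nu_N^C$ are distinct and stable, with*

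$$
\|Q_{\nu_1^C}-Q^\star\|_\infty\le\varepsilon\|Q^\star\|,\qquad \|Q_{\nu_N^C}\|\le\frac{2\tau r_0}{\ell^2-r_0^2}.
$$

*The solution of (1) started at $g$ converges exponentially to $\nu_N^C$.*

For example, let $r$ be the indicator of an absorbing goal state that can be reached with certainty within $H$ steps from every state. For small $\beta$, condition (4) holds whenever

$$
|\mathcal S|^{-1/2}<\ell<\varepsilon(1-\varepsilon)\gamma^{2H+2}.
$$

In this range, the same hyperparameters that maintain an accurate solution fail to find it from the prior, although every state-action pair is sampled.

**Corollary 2 (Many stable equilibria).** *For every $\gamma\in(0,1)$ and integer $J\ge1$, some instance of Assumption 1 with $k=1$ has at least $J+1$ stable equilibria.*

### 4.3 Extension to General Inputs

We now drop Assumptions 1 and 2. For $\theta\ne0$, divide a neuron by its weight-decay cost:

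$$
\psi_\theta=\frac{2\tanh(c)\tanh(w^\top e+b)}{|\theta|^2}.
$$

Let $\mathcal K$ be the closed convex hull of these functions in the sup norm. It is compact by the Arzelà–Ascoli theorem. Put $\ell_0=\max_{f\in\mathcal K}\langle r,f\rangle_d>0$. The maximizers need not be affine in the input.

**Theorem 3 (A test for multiple equilibria).** *Suppose every maximizer $f$ satisfies*

$$
\gamma\langle f,P\mathcal S_0f\rangle_d>\|f\|_d^2.\tag{5}
$$

*Then there is $\ell_1>\ell_0$ such that, for each $\ell\in(\ell_0,\ell_1)$, there are at least three equilibria whenever $1/C$, $\tau$ and $\beta$ are sufficiently small.*

Define $\gamma_c$ by

$$
1/\gamma_c=\sup\big\{\langle f,P\mathcal S_0f\rangle_d:\ f\ge0\text{ continuous},\ \|f\|_d\le1\big\}.
$$

**Theorem 4 (The critical discount).**

1. *If $\gamma\le\gamma_c$, the equilibrium is unique for every encoding, every reward and all $C,\ell,\tau,\beta>0$.*
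2. *If $\gamma>\gamma_c$ and Assumption 1 holds, some reward satisfies the hypothesis of Theorem 3.*
3. *For all $P$ and $d$, we have $\gamma_c\le2/(1+\sqrt k)$. Equality holds for one state and uniform $d$.*
4. *Suppose $d$ has full support, $\mathbb E_d[\bar e\bar e^\top]=I$, and the indicator of each action is affine in $e$. If $\gamma>2/(1+\sqrt k)$, a reward depending only on the action satisfies the hypothesis of Theorem 3, whatever $P$ is.*

On-policy evaluation has $\gamma_c=1$, so its equilibrium is always unique. For control with four actions and the inputs of part 2 or 4, no fully supported sampling distribution guarantees uniqueness beyond $\gamma=2/3$.

## 5 Numerical Illustration

Take $k=1$ and $n$ uniformly sampled states, all leading to one absorbing goal with reward one. Then $Q_\kappa({\rm goal})=1/(1-\gamma+\kappa)$ and

$$
\Gamma(\kappa)=\frac{\kappa^2}{(1-\gamma+\kappa)^2}\left[\frac1n+\frac{n-1}n\frac{\gamma^2}{(1+\kappa)^2}\right]+\tau\kappa .
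$$

For $\gamma=0.9$, $n=10^4$, $\ell=0.05$ and $\tau=10^{-5}$, this formula gives the following roots. The true value of the goal is $10$.

| $\kappa$ | Learned value of the goal | Stability |
|---|---|---|
| 0.0059 | 9.44 | stable |
| 18.0 | 0.055 | unstable |
| 239 | 0.0042 | stable |

At $\tau=10^{-3}$ only the accurate root remains. These numbers describe the limit $C\to\infty$ and do not come from training a network.

## 6 Conclusion

With one-hot inputs and large output scale, the tabular ridge path determines the number, location and stability of the equilibria of mean-field soft Q-learning. Weight decay can make a collapsed network stable alongside an accurate one, and sufficient noise restores uniqueness.

**Scope and limitations.** Theorems 1 and 2 concern a regime in which the activations are nearly linear, and we do not quantify how large $C$ must be. Stability is local, so periodic orbits away from the equilibria are not excluded. For general inputs we prove multiplicity, but not an exact count or stability. All results are for infinite width and continuous time.

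## A Preliminary Estimates

### A.1 Proof of Proposition 1

The equation is $Q=(D+\kappa)^{-1}D\,\mathcal T_\beta Q$. Its right side is a monotone sup-norm contraction that preserves $\{0\le Q\le Q^\star\}$ and does not fix $0$. This gives existence, uniqueness and the bounds.

The Jacobian of $\mathcal R$ at $Q=Q_\kappa$ is $-A$, where $A=D(I-\gamma P_Q)$ and $P_Q$ is the state-action transition matrix of the Boltzmann policy. The matrix $-A$ has nonnegative off-diagonal entries and negative row sums. Hence $e^{-tA}$ is entrywise nonnegative and decays exponentially.

Set $A_\kappa=A+\kappa I$. The implicit function theorem gives analyticity and the first identity in

$$
\partial_\kappa Q_\kappa=-A_\kappa^{-1}Q,\qquad A_\kappa Q=D(\mathcal T_\beta Q-\gamma P_QQ)\ge0.\tag{6}
$$

The second follows from $\kappa Q=\mathcal R(Q)$, and its sign from $r\ge0$ and $\mathcal S_\beta Q\ge\mathcal S_0Q$.

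Writing $Q=\kappa^{-1}\mathcal R(Q)$ shows that $Q_\kappa$ is analytic in $1/\kappa$ at infinity, with limit $0$. Thus $h^2=\|\mathcal R(Q_\kappa)\|^2$ is analytic there too, with limit $\|\mathcal R(0)\|^2$.

Assumption 2 fails exactly when $\tau$ is a critical value of $(\ell^2-h(\kappa)^2)/\kappa$. This function is analytic on $(0,\infty]$ with a pole at $0$, so it has finitely many critical points. ∎

### A.2 Bounds on the Neuron

Under Assumption 1, let $\Phi_u(\xi)=\langle u,\phi_\xi\rangle$. Then

$$
\nabla\Phi_u=\big(\sigma_C'(\alpha)\langle u,\sigma_C(z)\rangle,\ \sigma_C(\alpha)\sigma_C'(z)u\big).
$$

From $|\sigma_C(y)|\le\min(|y|,\sqrt C)$, $|\sigma_C'|\le1$ and $|\sigma_C''|\le C^{-1/2}$ we obtain

$$
|\Phi_u|\le\tfrac12\|u\||\xi|^2,\qquad|\nabla\Phi_u|\le\|u\||\xi|,\qquad|\nabla^2\Phi_u|\le K\|u\|.\tag{7}
$$

From $|\sigma_C(y)-y|\le|y|^3/C$ and $|\sigma_C'(y)-1|\le y^2/C$ we obtain

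$$
\|\phi_\xi-\alpha z\|\le K|\xi|^4/C,\qquad|\nabla\Phi_u-U_u\xi|\le K\|u\||\xi|^3/C.\tag{8}
$$

Here and in Appendix B, constants do not depend on $C$.

## B Proofs for One-Hot Inputs

### B.1 Proof of Theorem 1

Let $\Psi_C(u)=\tau\log\int e^{\Phi_u/\tau}dg$. This function is convex and vanishes at $0$. Its gradient is the Q-function of the law $\pi_u\propto e^{\Phi_u/\tau}g$. By (2), the map $u\mapsto\pi_u$ is a bijection from the solutions of

$$
u=\mathcal R(\nabla\Psi_C(u))\tag{9}
$$

to the equilibria.

**The limiting equation.** By (7), (8) and dominated convergence,

$$
\Psi_C(u)\to\Psi(u)=-\frac\tau2\log\Big(1-\frac{\|u\|^2}{\ell^2}\Big)
$$

in $C^2$ on compact subsets of $\{\|u\|<\ell\}$. On the same sets, $\Sigma(\pi_u)\to\tau(\ell I-U_u)^{-1}$ uniformly and each moment of $\pi_u$ stays bounded.

Put $\kappa=(\ell^2-\|u\|^2)/\tau$ and $Q=\nabla\Psi(u)=u/\kappa$. The limit of (9) says that $Q=Q_\kappa$ and $\Gamma(\kappa)=\ell^2$. Its solutions are therefore $u_1,\dots,u_N$.

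These solutions are nondegenerate. A null vector $\delta u$ of the linearized equation induces variations satisfying

$$
\delta u=-A\,\delta Q=\kappa\,\delta Q+\delta\kappa\,Q,\qquad\tau\,\delta\kappa+2\langle u,\delta u\rangle=0.
$$

By (6), $\delta u=\delta\kappa\,\partial_\kappa(\kappa Q_\kappa)$. The last equation becomes $\Gamma'(\kappa)\delta\kappa=0$, so $\delta\kappa=0$ and $\delta u=0$.

**No other solutions.** Let $u$ solve (9), and write $Q=\nabla\Psi_C(u)$ and $\|u\|_1=\langle|u|,1\rangle$. We have $\langle u,\mathcal T_\beta Q-Q\rangle=\langle u,D^{-1}u\rangle\ge0$ and $\|Q\|_\infty\le C$. Convexity then gives

$$
\Psi_C(u)\le\langle u,Q\rangle\le\langle u,\mathcal T_\beta Q\rangle\le(1+\beta\log k+\gamma C)\|u\|_1 .
$$

Choose $y$ with $\tanh^2y>\gamma$. Apply the Gibbs variational principle to $g$ translated by $\sqrt C\,y(1,{\rm sign}\,u)$. Uniformly in $u$,

$$
\Psi_C(u)\ge C\big[(\tanh^2y-o(1))\|u\|_1-\ell y^2\big].
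$$

The two inequalities bound $u$ uniformly for large $C$. Since $(1-\gamma)\|Q-Q^\star\|_\infty\le\|D^{-1}u\|_\infty$, we also have $\|Q\|\le K$.

Choose $\ell'\in(0,\ell)$ with $\tau\ell'/(\ell^2-\ell'^2)>K$. If $\|u\|\ge\ell'$ and $v=u/\|u\|$, convexity gives, for large $C$,

$$
K\ge\langle v,\nabla\Psi_C(u)\rangle\ge\langle v,\nabla\Psi_C(\ell'v)\rangle>K,
$$

a contradiction. All solutions thus lie in a fixed compact subset of $\{\|u\|<\ell\}$. By $C^1$ convergence of (9) and nondegeneracy, there is exactly one near each $u_j$ and none elsewhere. The stated limits follow. ∎

### B.2 Proof of Lemma 1

Write $\kappa=\kappa_j$ and $Q=Q_\kappa$. Let $\Pi$ be the orthogonal projection onto $Q$, and put

$$
\chi=\kappa^2\|Q\|^2/\ell^2=1-\tau\kappa/\ell^2\in(0,1).
$$

With $u=\mathcal R(Q)$, the blocks of (3) are

$$
\dot m=2\langle u,Q\rangle-2\ell m+2\tau,\qquad\dot Q=(mI+Z)u-2\ell Q,\qquad\dot Z=uQ^\top+Qu^\top-2\ell Z+2\tau I.
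$$

At the rest point, $u=\kappa Q$ and $mI+Z=\frac\ell\kappa\big((2-\chi)I+\chi\Pi\big)$.

**Reduction to a scalar equation.** Write a candidate eigenvalue as $2\ell(\omega-1)$ with ${\rm Re}\,\omega\ge1$, and extend $\langle\cdot,\cdot\rangle$ bilinearly to complex vectors. Put $\delta u=-A\,\delta Q$ and $y=\delta u+\kappa\,\delta Q$. The first and third linearized equations give

$$
2\ell\omega\,\delta m=2\langle Q,y\rangle,\qquad2\ell\omega\,\delta Z=yQ^\top+Qy^\top.
$$

An eigenvector therefore has $\delta Q\ne0$. Substituting into the second equation yields

$$
4\omega^2\kappa\,\delta Q=2\omega\big((2-\chi)I+\chi\Pi\big)\delta u+\chi(I+3\Pi)y .
$$

Solving on the kernel and the range of $\Pi$, we find

$$
\delta u=\kappa\,\delta Q+\zeta(I-\Pi)\delta Q+\eta\,\Pi\,\delta Q,
$$

where

$$
\zeta=\kappa\frac{(\omega-1)(4\omega+2\chi)}{2(2-\chi)\omega+\chi},\qquad\eta=\kappa\frac{\omega^2-\omega-2\chi}{\omega+\chi}.
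$$

With $x=\omega-1$, the function $\zeta$ is a positive multiple of $x+(a-b)x/(x+b)$, where $a=1+\chi/2$ exceeds $b=1+\chi/(4-2\chi)$. Hence ${\rm Re}\,\zeta>0$ for $\omega\ne1$. Also $\zeta(1)=0$ and $\zeta'(1)>0$. In particular, $A_\kappa+\zeta$ is invertible.

The eigenvalue problem is now $(A_\kappa+\zeta)\delta Q=(\zeta-\eta)\Pi\,\delta Q$. It has a nonzero solution exactly when

$$
(\zeta-\eta)G(\zeta)=1,\qquad G(\zeta)=\frac{\langle Q,(A_\kappa+\zeta)^{-1}Q\rangle}{\|Q\|^2}.\tag{10}
$$

By (6),

$$
\kappa\Gamma'(\kappa)/\ell^2=1+\chi-2\chi\kappa G(0).\tag{11}
$$

Since $\eta(1)=-2\chi\kappa/(1+\chi)$, Assumption 2 shows that $\omega=1$ does not solve (10).

**The MDP term.** By (6) and $Q\ge0$, the function

$$
w(t)=\langle Q,e^{-tA_\kappa}A_\kappa Q\rangle/\|Q\|^2
$$

is a probability density on $[0,\infty)$. Its mean is $G(0)>0$, and its Laplace transform is $\hat w(\zeta)=1-\zeta G(\zeta)$. For $\omega\ne1$ we have $|\hat w(\zeta)|<1$, and so

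$$
{\rm Re}\,\frac1{1-\hat w(\zeta)}>\frac12.\tag{12}
$$

For these $\omega$, equation (10) is equivalent to

$$
E(\omega):=\frac1{1-\hat w(\zeta)}+\frac\eta\zeta-1=0 .
$$

**The network term.** Partial fractions give

$$
\frac\eta\zeta=1-\frac\chi2-\frac{\chi(4-\chi)}{(1+\chi)(2+\chi)}\frac1{\omega-1}+\frac{\chi(1-\chi)(3-2\chi)}{2(1+\chi)}\frac1{\omega+\chi}-\frac{\chi(1-\chi)(6-\chi)}{4(2+\chi)}\frac1{\omega+\chi/2}.
$$

Let ${\rm Re}\,\omega=1$ and $\omega\ne1$. The term in $1/(\omega-1)$ is imaginary, the next term has positive real part, and ${\rm Re}\,(\omega+\chi/2)^{-1}\le1$. Therefore

$$
{\rm Re}\,\frac\eta\zeta\ge1-\frac\chi2-\frac{\chi(1-\chi)(6-\chi)}{4(2+\chi)}=\frac12+\frac{(1-\chi)(2-\chi)^2}{4(2+\chi)}\ge\frac12.
$$

Together with (12), this gives ${\rm Re}\,E>0$ on that line.

**Conclusion.** The function $E$ is rational, with $E(\infty)=1-\chi/2>0$. Its only pole in $\{{\rm Re}\,\omega\ge1\}$ is a simple pole at $1$, with residue

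$$
\varrho=\frac1{\zeta'(1)}\Big(\frac1{G(0)}-\frac{2\chi\kappa}{1+\chi}\Big).
$$

By (11), $\varrho$ has the sign of $\Gamma'(\kappa)$.

The function $E-\varrho/(\omega-1)$ is bounded and holomorphic on the half-plane, with nonnegative real part on the boundary. By the minimum principle, its real part is nonnegative throughout. If $\varrho>0$, it follows that ${\rm Re}\,E>0$ in the interior as well, so (10) has no solution. If $\varrho<0$, then $E\to-\infty$ as $\omega\downarrow1$ along the real axis, so $E$ has a zero in $(1,\infty)$. ∎

### B.3 Proof of Theorem 2

Write $\nu_*=\nu_j^C$, $\Sigma_*=\Sigma(\nu_*)$ and $u_*=\mathcal R(Q_{\nu_*})$. Along a solution, put

$$
\Sigma=\Sigma(\nu_t),\qquad X=\Sigma-\Sigma_*,\qquad u=\mathcal R(Q_{\nu_t}),\qquad\mathcal D=D_{\rm KL}(\nu_t\|\nu_*).
$$

Let $Q(\Sigma)$ be the off-diagonal block of $\Sigma$. Let $\mathcal B$ be any compact convex neighborhood of $\Sigma_j$ on which $\|\mathcal R(Q(\Sigma))\|<\ell'$ for some $\ell'<\ell$. The estimates below hold while $\Sigma\in\mathcal B$. The notation $o(1)$ refers to $C\to\infty$ with $\mathcal B$ and $B$ fixed.

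**Moments.** If $\mathbb E|\xi_t|^8\le2B$, then (8) gives $\|u\|\le\ell'$ for large $C$. Itô's formula and (7) then give

$$
\frac d{dt}\mathbb E|\xi_t|^8\le-8(\ell-\ell')\mathbb E|\xi_t|^8+8(p+6)\tau\,(\mathbb E|\xi_t|^8)^{3/4}.
$$

After enlarging $B$ independently of $C$, the bound $\mathbb E|\xi_t|^8\le B$ is preserved, and it holds strictly for $\nu_*$.

**Comparison with (3).** Itô's formula also gives

$$
\dot\Sigma=\int(\nabla\Phi_u\,\xi^\top+\xi\,\nabla\Phi_u^\top)\,d\nu_t-2\ell\Sigma+2\tau I .
$$

Let $R_C(\xi)$ collect $\phi_\xi-\alpha z$ and the coefficients of the linear map $v\mapsto(\nabla\Phi_v-U_v\xi)\xi^\top$. By (8), $|R_C|\le K|\xi|^4/C$. We can write

$$
\dot\Sigma=\tilde{\mathcal F}\Big(\Sigma,\int R_C\,d\nu_t\Big),
$$

where $\tilde{\mathcal F}$ is smooth, does not depend on $C$, and satisfies $\tilde{\mathcal F}(\cdot,0)=\mathcal F$. The right side vanishes at $\nu_*$.

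By Cauchy–Schwarz and the Hellinger bound $\int(\sqrt{\nu_t}-\sqrt{\nu_*})^2\le\mathcal D$,

$$
\Big|\int R_C\,d(\nu_t-\nu_*)\Big|\le\frac{2K\sqrt B}C\sqrt{\mathcal D}.
$$

Consequently $\|u-u_*\|\le K|X|+o(1)\sqrt{\mathcal D}$, and

$$
|\dot\Sigma-\mathcal F(\Sigma)|=o(1),\qquad|\dot X-\mathcal F(\Sigma)+\mathcal F(\Sigma_*)|\le o(1)\big(|X|+\sqrt{\mathcal D}\big).\tag{13}
$$

**Entropy.** The entropy dissipation formula, Young's inequality and (7) give

$$
\dot{\mathcal D}=-\tau I(\nu_t\|\nu_*)+\int\nabla\Phi_{u-u_*}^\top\nabla\log\frac{\nu_t}{\nu_*}\,d\nu_t\le-\frac\tau2I(\nu_t\|\nu_*)+\frac{{\rm tr}\,\Sigma}{2\tau}\|u-u_*\|^2 .
$$

By (7) and $\|u_*\|\le\ell'$, Proposition 2 applies to $\nu_*$ uniformly in $C$. Thus, for large $C$,

$$
\dot{\mathcal D}\le-c_1\mathcal D+K_1|X|^2,\tag{14}
$$

with $c_1,K_1>0$ independent of $C$ and $B$.

**Odd $j$.** By Lemma 1 and Lyapunov's theorem, there are an inner product $L$ on symmetric matrices and a small $L$-ball $\mathcal B$ centered at $\Sigma_j$ such that

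$$
2L(Y,\mathcal F'(\Sigma)Y)\le-|Y|^2\qquad\text{for all }\Sigma\in\mathcal B\text{ and symmetric }Y.\tag{15}
$$

By (15) and the first bound in (13), $\dot\Sigma$ points strictly inward on $\partial\mathcal B$ for large $C$. Hence $\Sigma$ never leaves $\mathcal B$.

Put $a=1/(4K_1)$ and $\mathcal V=L(X,X)+a\mathcal D$. By (13)–(15),

$$
\dot{\mathcal V}\le-\tfrac34|X|^2-ac_1\mathcal D+o(1)(|X|^2+\mathcal D)\le-c\mathcal V .
$$

This proves part 1.

**Even $j$.** Let $\mathcal F'(\Sigma_j)X_0=sX_0$ with $s>0$ and $X_0\ne0$. Choose $\mu\in(0,s)$ such that $2\mu$ is not a sum of two eigenvalues of $\mathcal F'(\Sigma_j)$. The Lyapunov equation then has a solution, namely a symmetric bilinear form $L$ with

$$
L\big(Y,(\mathcal F'(\Sigma_j)-\mu)Y\big)=|Y|^2\qquad\text{for all symmetric }Y.
$$

In particular, $L(X_0,X_0)>0$. On a small ball $\mathcal B$ we have $2L(Y,(\mathcal F'(\Sigma)-\mu)Y)\ge|Y|^2$.

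For a fixed $a\in(0,1/(4K_1)]$, put $\mathcal V=L(X,X)-a\mathcal D$. For large $C$, (13) and (14) give

$$
\dot{\mathcal V}\ge2\mu L(X,X)+\tfrac34|X|^2+ac_1\mathcal D-o(1)(|X|^2+\mathcal D)\ge2\mu\mathcal V .
$$

Since $\mathcal V$ is bounded above while $\Sigma\in\mathcal B$, any solution with $\mathcal V(0)>0$ must leave $\mathcal B$.

To construct one, let $Y$ solve $Y\Sigma_*+\Sigma_*Y=X_0$. It is symmetric and bounded uniformly in $C$. Let $\nu_0$ be the image of $\nu_*\propto e^{-V}$ under $I+\varepsilon Y$. Then $X(0)=\varepsilon X_0+O(\varepsilon^2)$ and

$$
\mathcal D(0)=\int\big[V(\xi+\varepsilon Y\xi)-V(\xi)\big]d\nu_*-\log\det(I+\varepsilon Y).
$$

This expression has its minimum $0$ at $\varepsilon=0$. By (7), its second derivative near $0$ is bounded uniformly in $C$, so $\mathcal D(0)\le K\varepsilon^2$. Taking $a<L(X_0,X_0)/K$ gives $\mathcal V(0)>0$ for all small $\varepsilon\ne0$. ∎

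### B.4 Proof of Corollary 1

Assumption 2 holds for all small $\tau$ by Proposition 1. Since $D=I$, we have $\mathcal T_\beta Q_\kappa-Q_\kappa=\kappa Q_\kappa$, and hence

$$
\|Q_\kappa-Q^\star\|_\infty\le\kappa\|Q^\star\|_\infty/(1-\gamma).
$$

At $\bar\kappa=\varepsilon(1-\gamma)\|Q^\star\|/\|Q^\star\|_\infty$, this and (4) give $h(\bar\kappa)\ge\bar\kappa(1-\varepsilon)\|Q^\star\|>\ell$. Thus $\kappa_1<\bar\kappa$ and $\|Q_{\kappa_1}-Q^\star\|_\infty<\varepsilon\|Q^\star\|$.

Since $h(\infty)=r_0<\ell$, the largest root satisfies $\kappa_N\to\infty$ and $\tau\kappa_N\to\ell^2-r_0^2$ as $\tau\to0$. Therefore

$$
\|Q_{\kappa_N}\|\sim\frac{\tau r_0}{\ell^2-r_0^2},\qquad\Sigma_N=O(\tau).
$$

Theorems 1 and 2 now give the bounds and stability.

For the last claim, note that $\mathcal F'$ does not depend on $\tau$. In the Frobenius inner product, $\langle Y,\mathcal F'(0)Y\rangle\le-2(\ell-r_0)|Y|^2$. For small $\tau$, condition (15) therefore holds with $L$ a multiple of this inner product, on a ball about $\Sigma_N$ whose radius does not depend on $\tau$. The radius can also be chosen so that $\|\mathcal R(Q(\Sigma))\|<\ell$ on the ball. This ball contains $\Sigma(g)=\tau I/\ell$ for small $\tau$, so the proof of Theorem 2 applies to $\nu_0=g$. ∎

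### B.5 Proof of Corollary 2

Take absorbing states $s_1,\dots,s_J$. Give each one $q>J/\gamma^2$ zero-reward states that lead directly to it. For large $t$, set $r(s_i)=t^{-4i}$. Let $D$ equal $\varsigma t^{4i}$ at $s_i$ and $\varsigma t^{4i+2}$ at its predecessors, where $\varsigma$ normalizes $d$.

With $\kappa=\varsigma y$, we have

$$
\kappa Q_\kappa(s_i)=\frac{\varsigma y}{y+(1-\gamma)t^{4i}}.
$$

At a predecessor, this value is multiplied by $\gamma t^{4i+2}/(t^{4i+2}+y)$. As $t\to\infty$, the quantity $nh^2/\varsigma^2$ tends to $i+q\gamma^2$ at $y=t^{4i+1}$ and to $i$ at $y=t^{4i+3}$.

Fix a large $t$ and choose $n\ell^2/\varsigma^2=J+\frac12$. For small $\tau$, the function $\Gamma-\ell^2$ changes sign at least $2J+1$ times. Theorems 1 and 2 give the claim. ∎

## C Proofs for General Inputs

### C.1 Proof of Theorem 3

Let $M(\nu)=\frac12\int|\xi|^2d\nu$. Since $\phi_\xi=\frac12|\xi|^2\psi_{\xi/\sqrt C}$, we have $Q_\nu\in M(\nu)\mathcal K$. We track the weight decay of equilibria with a prescribed value $M=t$.

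For $t>0$ and $f\in\mathcal K$, put $\Delta_{t,f}=r+t(\gamma P\mathcal S_0f-f)$. Let $\Lambda(t)$ be the compact set of numbers $\ell'$ such that, for some $f\in\mathcal K$,

$$
\ell'=\langle\Delta_{t,f},f\rangle_d=\max_{f'\in\mathcal K}\langle\Delta_{t,f},f'\rangle_d.\tag{16}
$$

**The low-temperature limit.** Let $\nu_i$ be equilibria with $M(\nu_i)=t$, arbitrary weight decays $\ell_i'$, and $(1/C_i,\tau_i,\beta_i)\to0$. We claim that $(\ell_i')$ is bounded and that its limit points lie in $\Lambda(t)$.

Along a subsequence, $Q_{\nu_i}\to tf$ uniformly for some $f\in\mathcal K$. The residuals $\Delta_i=\mathcal T_{\beta_i}Q_{\nu_i}-Q_{\nu_i}$ then converge uniformly to $\Delta=\Delta_{t,f}$. By (2), $\nu_i$ minimizes

$$
\ell_i'M(\nu)-\langle\Delta_i,Q_\nu\rangle_d-\tau_i\mathcal H(\nu).
$$

Fix $\theta\ne0$ and $t'\ge0$, and compare $\nu_i$ with

$$
(1-a_i)\,\mathcal N(0,\tau_iI)+a_i\,\mathcal N(\sqrt{C_i}\,\theta,\tau_iI),\qquad a_i=\frac{2t'}{C_i|\theta|^2}.
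$$

This law has $M=t'+p\tau_i/2$ and entropy at least $\frac p2\log(2\pi e\tau_i)$. Its Q-function tends to $t'\psi_\theta$, since the centered component contributes zero by symmetry. Moreover $\mathcal H(\nu_i)\le\frac p2\log(4\pi et/p)$. Hence

$$
\ell_i'(t-t'-p\tau_i/2)\le t\langle\Delta,f\rangle_d-t'\langle\Delta,\psi_\theta\rangle_d+o(1).
$$

Taking $t'=0$ shows that $(\ell_i')$ is bounded and that any limit point satisfies $\ell'\le\langle\Delta,f\rangle_d$. Passing to the limit and then letting $t'\to\infty$ gives $\ell'\ge\langle\Delta,\psi_\theta\rangle_d$ for every $\theta$. Together these give (16).

**Small $t$.** By (16), every $\ell'\in\Lambda(t)$ satisfies $|\ell'-\ell_0|\le Kt$. We claim that $\Lambda(t)\subset(\ell_0,\infty)$ for all small $t$.

Take solutions $(\ell',f)$ of (16) along a sequence $t\to0$. Along a subsequence $f\to f_0$, and $f_0$ maximizes $\langle r,\cdot\rangle_d$ on $\mathcal K$. Testing (16) with $f'=f_0$ gives

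$$
\frac{\ell'-\ell_0}t\ge\langle\gamma P\mathcal S_0f-f,f_0\rangle_d\to\gamma\langle f_0,P\mathcal S_0f_0\rangle_d-\|f_0\|_d^2>0,
$$

which proves the claim.

Fix $t_2>0$ and $\ell_1>\ell_0$ with $\Lambda(t_2)\subset[\ell_1,\infty)$. Given $\ell\in(\ell_0,\ell_1)$, choose $t_1\in(0,t_2)$ with $\ell_0+Kt_1<\ell$. By the first step, the following holds when $1/C,\tau,\beta$ are small enough. Every equilibrium with $M=t_1$ has weight decay $\ell'<\ell$, and every equilibrium with $M=t_2$ has $\ell'>\ell$.

**Three crossings.** Fix such $C,\tau,\beta$. For continuous $Q$ with $\|Q\|_\infty\le C$ and for $\ell'>0$, let $\pi=\pi_{Q,\ell'}$ be the Gibbs law on the right of (2), with $Q$ and $\ell'$ in place of $Q_\nu$ and $\ell$. Its density relative to $\mathcal N(0,\tau I/\ell')$ is bounded above and below, uniformly in $(Q,\ell')$. Thus, for some $K_0$,

$$
K_0^{-1}\le\ell'M(\pi)\le K_0 .
$$

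Choose $0<t_0<\min(t_1,1/(K_0\ell))$ and $t_3>\max(t_2,K_0/\ell)$. For $i=0,\dots,3$, every equilibrium with $M=t_i$ now has $(-1)^i(\ell'-\ell)>0$. Choose also $0<\ell_-<1/(K_0t_3)$ and $\ell_+>K_0/t_0$.

For $i\in\{0,1,2\}$, consider the map

$$
(Q,\ell',t)\mapsto\Big(Q_\pi,\ {\rm clip}_{[\ell_-,\ell_+]}\big(\ell'+M(\pi)-t\big),\ {\rm clip}_{[t_i,t_{i+1}]}\big(t+(-1)^i(\ell'-\ell)\big)\Big).
$$

It is a continuous self-map of $\{\|Q\|_\infty\le C\}\times[\ell_-,\ell_+]\times[t_i,t_{i+1}]$. Its range is relatively compact because $Q_\pi\in(K_0/\ell_-)\mathcal K$. Schauder's theorem gives a fixed point, at which $\pi$ is an equilibrium with weight decay $\ell'$.

At $\ell'=\ell_\pm$ the second coordinate moves strictly inward. So $\ell'$ is interior, and $M(\pi)=t$. At $t=t_i$ or $t_{i+1}$ the third coordinate then moves strictly inward. So $t$ is interior, and $\ell'=\ell$. The three choices of $i$ give equilibria with $M$ in three disjoint intervals. ∎

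### C.2 Proof of Theorem 4

**Part 1.** Existence follows from Schauder's theorem applied to $Q\mapsto Q_{\pi_{Q,\ell}}$. Let $\nu,\nu'$ be equilibria and put $f=Q_\nu-Q_{\nu'}$. By (2) and $|\mathcal S_\beta Q_\nu-\mathcal S_\beta Q_{\nu'}|\le\mathcal S_0|f|$,

$$
\begin{aligned}
\tau\big[D_{\rm KL}(\nu\|\nu')+D_{\rm KL}(\nu'\|\nu)\big]
&=\langle\mathcal T_\beta Q_\nu-\mathcal T_\beta Q_{\nu'}-f,f\rangle_d\\
&\le\gamma\langle|f|,P\mathcal S_0|f|\rangle_d-\|f\|_d^2\le0 .
\end{aligned}
$$

Hence $\nu=\nu'$.

**Part 2.** By (7), $\|\psi_\theta\|\le1$. For a unit vector $z$, we have $\psi_{\varepsilon(1,z)}\to z^\top\bar e$ as $\varepsilon\to0$. So $\mathcal K$ is the unit ball of $\|\cdot\|$. Choose $f\ge0$ with $\|f\|=1$ satisfying (5), and let $r$ be a positive multiple of $D^{-1}f$ with values in $[0,1]$. Then $f$ is the only maximizer of $\langle r,\cdot\rangle_d$ on $\mathcal K$.

**Part 3.** Let $a_0$ be the least sampled action, with probability $q^2\le1/k$. If $q=0$, the functions $\mathbf 1_{a_0}+\varepsilon$ with $\varepsilon\downarrow0$ show that $\gamma_c=0$. Otherwise, let $f$ equal $1$ at $a_0$ and $q/(1+q)$ at the other actions. Then $P\mathcal S_0f=1$, and

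$$
\langle f,P\mathcal S_0f\rangle_d=q,\qquad\|f\|_d^2=\frac{2q^2}{1+q}.
$$

Hence $\gamma_c\le2q/(1+q)\le2/(1+\sqrt k)$.

For one state and uniform $d$, we have $\langle f,P\mathcal S_0f\rangle_d=\max_a\langle f,1\rangle_d\langle f,k\mathbf 1_a\rangle_d$ for $f\ge0$. The inequality

$$
\langle f,v\rangle_d\langle f,v'\rangle_d\le\tfrac12\big(\langle v,v'\rangle_d+\|v\|_d\|v'\|_d\big)\|f\|_d^2
$$

bounds this by $\frac{1+\sqrt k}2\|f\|_d^2$, which gives equality.

**Part 4.** Whitening gives $\|z^\top\bar e\|_d=|z|$. As in part 2, $\mathcal K$ lies in the unit ball of $L^2(d)$ and contains every affine function of unit norm. Let $r$ be the two-valued function from part 3, which is affine in $e$. Since $d$ has full support, the only maximizer is $r/\|r\|_d$. It satisfies (5) by the computation in part 3. ∎
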